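\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uu}{\underline{u}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Boundary feedback control for hyperbolic systems with a frequency-dependent Lyapunov potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herty and Thein proved that dissipative boundary feedback stabilizes a symmetric hyperbolic $n\times n$ system in $\R^d$ if a strict linear matrix inequality (LMI) is feasible. We assume only the non-strict inequality, for smooth coefficients and bounded Lipschitz domains with a uniform exterior ball condition. We show that every strictly dissipative feedback gives exponential decay in $L^2$, provided a frequency-dependent Lyapunov potential exists and a unique continuation property holds. For constant coefficients, under a condition on planes in the characteristic variety, an LMI restricted to the kernels of the symbol is necessary and sufficient for stability that persists under small smooth perturbations. The sufficient conditions hold on an open dense set of constant principal parts if the domain is a convex polytope or $n\ge 2d-2$. They also hold for the barotropic Euler equations in any dimension $d\ge2$, linearized at a uniform flow with Mach number different from $0$ and $1$. An example in $\R^3$ shows that stability can depend on the orientation of the domain.
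\end{abstract}

\section{Introduction}
In one space dimension, dissipative boundary conditions for hyperbolic systems are well understood, see \cite{BC,CBA}. The standard Lyapunov function is a weighted $L^2$ norm. Each characteristic family has its own weight, which decreases in the direction of propagation.

In several dimensions the families cannot in general be separated pointwise. Herty and Thein \cite{HT} use one weight $e^{\mu(x)}$ for all components. They obtain exponential decay if $\nabla\mu$ solves a strict LMI, and they ask which problems admit such a potential. Yang and Yong \cite{YY} exploit a relaxation term, and the two approaches are compared in \cite{HT2}. Related structural conditions give observability and controllability \cite{FTY,LLWY}. The recent turnpike and quasilinear results of Yang \cite{Y1,Y2} also assume a strict pointwise inequality in the interior. Bai and Hayat \cite{BH} show for planar systems that weighted $L^2$ norms work only in the presence of a special internal structure, and they propose Lyapunov functions for the $H^1$ norm instead.

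For constant coefficients and no source term, the strict LMI forces all waves to advance in one common direction. For the Euler equations this means supersonic flow. In this paper the potential may depend on the frequency, and the strict inequality is imposed only on undamped waves of that frequency. Theorem \ref{thm:main} gives exponential decay for every strictly dissipative feedback, assuming such a potential, the non-strict LMI and unique continuation. The coefficients may vary, eigenvalues may cross, and the rank of the boundary matrix may change along the boundary. For constant coefficients, Theorem \ref{thm:const} identifies the LMI that is necessary and sufficient for robust stability. Its sufficiency part needs a condition on planes contained in the characteristic variety, which is void if the boundary is uniformly noncharacteristic. Throughout, the coefficients are smooth and the domain has no reentrant corners.

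Several ingredients are classical. Escape functions, positive commutators and the compactness--uniqueness argument come from the theory of the wave equation \cite{RT,MRS,BLR}, and so does the use of trapped waves to disprove decay \cite{Ra}. Positivity on the kernels of a symbol is the hypothesis of compensated compactness \cite{Ta}. Test symbols are divided by the equation near the boundary in the theory of propagation of singularities, cf.\ \cite{MS,BL}, and our symbols are even in order to have the transmission property \cite{BdM}. The main new step is Lemma \ref{lem:trace}, which bounds the boundary trace of a nonlocal multiplier by the energy flux without any assumption on the rank of the boundary matrix.

The theorems are stated in Section \ref{sec:thm} and proved in Sections \ref{sec:prf} and \ref{sec:prf2}. Section \ref{sec:app} contains the applications. An algebraic division lemma is proved in the appendix.

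\section{Stabilization by Strictly Dissipative Feedback}\label{sec:thm}
Let $d\ge2$ and consider
\begin{equation}\label{eq:sys}
\partial_tw+\sum_{k=1}^dA_k(x)\partial_kw+B(x)w=f\qquad\text{in }(0,T)\times\Omega .
\end{equation}
The real $n\times n$ matrices $A_k=A_k^T$ and $B$ belong to $C_b^\infty(\R^d)$, the space of smooth functions that are bounded together with all derivatives. The domain $\Omega$ is bounded and Lipschitz, with outer normal $\nu$, and satisfies the uniform exterior ball condition
\begin{equation}\label{eq:ball}
(y-x)\cdot\nu(x)\le K_0|y-x|^2\qquad\text{for a.e. }x\in\partial\Omega\text{ and all }y\in\overline\Omega .
\end{equation}
All bounded convex domains and all bounded $C^{1,1}$ domains qualify. We write $\|\cdot\|$ for the $L^2$ norm on $\Omega$ or $\R^d$, and $\|\cdot\|_\partial$ for the one on $\partial\Omega$. For $\zeta=(\tau,\xi)\in\R^{1+d}$ put
\[
A(x,\xi)=\sum_k\xi_kA_k(x),\qquad P(x,\zeta)=\tau I+A(x,\xi).
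\]
We fix a real function $\mu$ with $\nabla\mu\in C_b^\infty(\R^d)$ and assume the non-strict LMI
\begin{equation}\label{eq:S}
S:=\tfrac12\Big(B+B^T-\sum_k\partial_kA_k-A(x,\nabla\mu)\Big)\ge0\qquad\text{on }\overline\Omega .
\end{equation}
For conservative or dissipative systems one can take $\mu=0$. We also set
\[
W=\tfrac12(B-B^T),\qquad H=\sum_k\big(A_k\partial_k+\tfrac12(\partial_kA_k)\big)+W .
\]
The operator $H$ is formally skew-adjoint.

Let $A(x,\nu)=A_+-A_-$ be the decomposition into positive and negative parts. The outgoing and incoming traces are $w_\pm=e^{\mu/2}A_\pm^{1/2}w|_{\partial\Omega}$. We consider all feedbacks, possibly nonlinear, nonlocal or time dependent, that satisfy
\begin{equation}\label{eq:fb}
\|w_-(t)\|_\partial\le\kappa\|w_+(t)\|_\partial+h(t),\qquad 0\le\kappa<1 .
\end{equation}
Here $f$ and $h\ge0$ are disturbances. For $\kappa=1$ and $h=0$ this is the control inequality of \cite[Theorem 2.4]{HT}.

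\begin{defi}
The system is \emph{stable} if for every $\kappa<1$ there are $C,\gamma>0$ such that, for all $T$, every $w\in H^1((0,T)\times\Omega)^n$ with \eqref{eq:sys} and \eqref{eq:fb} satisfies
\begin{equation}\label{eq:iss}
\|w(t)\|^2\le Ce^{-2\gamma t}\|w(0)\|^2+C\int_0^te^{-2\gamma(t-s)}\big(\|f(s)\|^2+h(s)^2\big)\dd s,\qquad 0\le t\le T.
\end{equation}
It is \emph{robustly stable} if for every $\kappa<1$ this holds, with the same $\mu,C,\gamma$, for all coefficients in a $C_b^\infty$ neighborhood of $(A_1,\dots,A_d,B)$. The perturbed $A_k$ are symmetric, but \eqref{eq:S} is not imposed on the perturbed systems.
\end{defi}

Let $\cN\subset\partial\Omega\times\mathbb S^{d-1}$ be the closure of the set of pairs $(x,\nu(x))$. A \emph{ruling at $x$} is a two-dimensional subspace of $\R^{1+d}$ on which $\det P(x,\cdot)$ vanishes identically and which contains $(0,\nu)$ for some $(x,\nu)\in\cN$. There are no rulings if $A(x,\nu)$ is invertible on $\cN$.

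\begin{defi}
Let $a(x,\zeta)$ be a smooth Hermitian matrix function on $\R^d\times(\R^{1+d}\setminus0)$, compactly supported in $x$, with $a(x,t\zeta)=a(x,\zeta)$ for all real $t\ne0$. Put
\[
\cL a=\sum_k\big(A_k\,\partial_{x_k}a-\partial_{\xi_k}a\;\partial_{x_k}P\big)+Wa-aW .
\]
We call $a$ a \emph{Lyapunov symbol} if the following hold.
\begin{itemize}
\item[(L1)] $aP=Pa$.
\item[(L2)] $\re e^*(\cL a)e>0$ for $x\in\overline\Omega$, $\zeta\neq0$ and $0\ne e\in\ker P(x,\zeta)\cap\ker S(x)\subset\C^n$.
\item[(L3)] If $E$ is a ruling at $x_0$, then $a(x,\zeta)$ is independent of $\zeta$ for $x$ near $x_0$ and $\zeta$ in a conic neighborhood of $E\setminus0$.
\end{itemize}
\end{defi}

Finally we exclude undamped oscillations that produce no boundary flux:
\begin{itemize}
\item[(U)] If $\tau\in\R$, and $u\in L^2(\R^d;\C^n)$ is supported in $\overline\Omega$ and satisfies $(i\tau+H)u=0$ and $Su=0$ in $\R^d$, then $u=0$.
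\end{itemize}

\begin{thm}\label{thm:main}
Assume \eqref{eq:ball}, \eqref{eq:S} and \textup{(U)}, and let a Lyapunov symbol exist.
\begin{itemize}
\item[(i)] The system is stable. If the symbol is scalar, it is robustly stable.
\item[(ii)] Let $\mathcal K$ be a linear operator of norm less than one from the $L^2$ space of outgoing traces to that of incoming traces. There are $C,\gamma>0$ such that for every $w_0\in L^2(\Omega)^n$ the problem \eqref{eq:sys} with $f=0$, $w_-=\mathcal Kw_+$, $w(0)=w_0$ has a weak solution, in the sense of \eqref{eq:weak}, with
\[
\int_0^\infty e^{2\gamma t}\big(\|w\|^2+\|w_+\|_\partial^2\big)\dd t\le C\|w_0\|^2 .
\]
\end{itemize}
\end{thm}

\begin{rem}
The hypotheses of \cite[Theorem 2.4]{HT} give $S>0$. In that case (U) is trivial and $a=0$ is a Lyapunov symbol. That theorem allows $\kappa=1$, does not need \eqref{eq:ball}, and has an explicit rate. Ours allows $S=0$. Then $\kappa<1$ cannot be dropped, since $\|w_-\|_\partial=\|w_+\|_\partial$ conserves the weighted energy. We make no claim about uniqueness of weak solutions.
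\end{rem}

For constant coefficients the hypotheses become algebraic. Positivity on a subspace refers to the quadratic form, and it is void on $\{0\}$.
\begin{itemize}
\item[(K)] For every $\xi\ne0$ there is $m\in\R^d$ with $A(m)>0$ on $\ker A(\xi)\cap\ker S$.
\item[(R)] There is one $m_0\in\R^d$ with $A(m_0)>0$ on $\ker P(\zeta)\cap\ker S$ for every $\zeta\ne0$ that lies in a ruling.
\end{itemize}

\begin{thm}\label{thm:const}
Let $A_k$ and $B$ be constant and $\mu$ linear, and assume \eqref{eq:ball} and \eqref{eq:S}.
\begin{itemize}
\item[(i)] If \textup{(K)} and \textup{(R)} hold, then \textup{(U)} holds and a scalar Lyapunov symbol exists.
\item[(ii)] If \textup{(K)} fails, every $C_b^\infty$ neighborhood of the coefficients contains a system, with the same $S$ and $W$, that is not stable. Moreover no boundary control stabilizes that system: there is no $C$ such that each $w_0\in C_c^\infty(\Omega)^n$ is the initial value of a distributional solution with $f=0$ and $\int_0^\infty\|w\|^2\dd t\le C\|w_0\|^2$.
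\end{itemize}
Hence under \textup{(R)}, and in particular if there are no rulings, the system is robustly stable if and only if \textup{(K)} holds.
\end{thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:prf}
We multiply $w$ and $f$ by $e^{\mu/2}$ and keep their names. This changes the norms to equivalent ones and gives
\[
\partial_tw+Hw+Sw=f,\qquad w_\pm=A_\pm^{1/2}w|_{\partial\Omega}.
\]
Put $b(u)^2=\|u_+\|_\partial^2+\|u_-\|_\partial^2$. The theorem will follow from an estimate that involves no boundary condition.

\begin{prop}\label{prop:stat}
There is $C_0$ such that for all $\tau\in\R$ and $u\in H^1(\Omega;\C^n)$
\begin{equation}\label{eq:stat}
\|u\|^2\le C_0\big(\|(i\tau+H)u\|^2+\|Su\|^2+b(u)^2\big).
\end{equation}
If $a$ is scalar, the same $C_0$ serves for all $(A_k)$ in a $C_b^\infty$ neighborhood, with $S$ and $W$ kept fixed.
\end{prop}

By density we may take $u\in C^1(\overline\Omega)$. Until the end of Section \ref{sec:vol} we write $\cP=i\tau+H$, $f=\cP u$ and $g=A(x,\nu)u|_{\partial\Omega}$, so that $\|g\|_\partial\le Cb(u)$. An underline denotes extension by zero, and $\mathrm d\sigma$ is the surface measure. In $\R^d$ we have
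\begin{equation}\label{eq:jump}
\cP\uu=\underline f-g\dd\sigma .
\end{equation}
Let $J_\eps$ be convolution with $\eps^{-d}\rho(\cdot/\eps)$, where $0<\eps\le1$ and $\rho$ is a real radial mollifier supported in the unit ball. Let $\vartheta(\zeta)$ be smooth and real, zero near $0$ and one for $|\zeta|\ge1$. Define
\[
M=(\vartheta a)(x,\tau,D_x),\qquad M_\eps=MJ_\eps
\]
by the standard left quantization. Constants are independent of $\tau$, $\eps$ and $u$.

\subsection{Estimating the Boundary Integral}
For $\nu\in\mathbb S^{d-1}$ put $N=(0,\nu)$, and let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $N$. The next lemma, proved in Appendix \ref{app}, is the only place where (L3) is used.

\begin{lem}\label{lem:div}
There is a $C^{d+2}$ matrix function $\Phi(x,\nu,\zeta)$ on $\R^d\times\mathbb S^{d-1}\times(\R^{1+d}\setminus0)$, positively homogeneous of degree $-1$ in $\zeta$, with the following properties.
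\begin{itemize}
\item[(a)] $|\partial_{x,\nu}^\beta\partial_\zeta^\alpha\Phi|\le C|\zeta^\perp|\,|\zeta|^{-2-|\alpha|}$ for $|\alpha|+|\beta|\le d+2$.
\item[(b)] Let $\Psi=a-\Phi P$. If $(x,\nu)\in\cN$ and $\zeta^\perp\ne0$, then $s\mapsto\Psi(x,\nu,\zeta^\perp+sN)$ is a rational function that is bounded on $\operatorname{Im}s\ge0$.
\end{itemize}
This remains true, with uniform $C$, for all $(A_k)$ in a $C^\infty_b$ neighborhood.
\end{lem}

The part $\Phi P$ of the multiplier is controlled by \eqref{eq:jump}. The part $\Psi$ sees only the outer side of the tangent plane, which by \eqref{eq:ball} contains little of $\Omega$ near the point of tangency.

\begin{lem}\label{lem:trace}
$\displaystyle\limsup_{\eps\to0}\big\|M_\eps\uu-\tfrac12a(x,0,\nu)u\big\|_\partial\le C\big(\|u\|+\|f\|+b(u)\big)$.
\end{lem}

\begin{proof}
Let $\mathcal Iv(x)=\int_\Omega|x-y|^{1-d}|v(y)|\dd y$. By Cauchy--Schwarz,
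\[
|\mathcal Iv(x)|^2\le\int_\Omega|x-y|^{1/2-d}\dd y\int_\Omega|x-y|^{3/2-d}|v(y)|^2\dd y,
\]
and integration over $\partial\Omega$ gives $\|\mathcal Iv\|_\partial\le C\|v\|$.

Fix $x\in\partial\Omega$ at which the boundary is differentiable and \eqref{eq:ball} holds, and let $\nu=\nu(x)$. Let $\phi_\eps$ and $\psi_\eps$ be the inverse Fourier transforms in $\xi$ of $\Phi(x,\nu,\tau,\xi)\hat\rho(\eps\xi)$ and $\Psi(x,\nu,\tau,\xi)\hat\rho(\eps\xi)$. Lemma \ref{lem:div}(a), a dyadic decomposition in $\xi$ and $d+2$ integrations by parts give
\begin{equation}\label{eq:ker}
|\nabla^j\phi_\eps(X)|\le C(|X|+\eps)^{1-d-j},\qquad|\nabla^j\psi_\eps(X)|\le C(|X|+\eps)^{-d-j},\qquad j=0,1 .
\end{equation}
Removing the cutoff $\vartheta$ changes $M_\eps\uu(x)$ by $O(\|u\|)$. With the frozen operator $\cP_x=i\tau+\sum_kA_k(x)\partial_k$ we therefore have
\begin{equation}\label{eq:split}
M_\eps\uu(x)=-i(\phi_\eps*\cP_x\uu)(x)+(\psi_\eps*\uu)(x)+O(\|u\|).
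\end{equation}
By \eqref{eq:jump},
\[
\cP_x\uu=-g\dd\sigma+\underline f+\Big(\tfrac12\sum_k\partial_kA_k-W\Big)\uu+\sum_k\partial_k\big[(A_k(x)-A_k)\uu\big].
\]
By \eqref{eq:ker}, the last three terms contribute at most $C(\mathcal If+\mathcal Iu)(x)$ to \eqref{eq:split}. Two terms remain.

\emph{The surface term.} We claim that $x\mapsto\int_{\partial\Omega}\phi_\eps(x-y)g(y)\dd\sigma(y)$ has $L^2(\partial\Omega)$ norm at most $C\|g\|_\partial$. The kernel is bounded away from the diagonal. So we may assume that $x=(x',\Gamma(x'))$ and $y=(y',\Gamma(y'))$ lie on one Lipschitz graph, with $\Omega$ below it. Put $p=\nabla\Gamma(x')$ and $X'=x'-y'$. Then $\nu=\nu_p:=(-p,1)/\sqrt{1+|p|^2}$, and \eqref{eq:ker} and \eqref{eq:ball} give
\[
|\phi_\eps(x-y)-\phi_\eps(X',p\cdot X')|\le C\frac{|\nu\cdot(x-y)|}{|x-y|^d}\le C\Big(\frac{\nu(x)\cdot(x-y)}{|x-y|^d}+\frac{2K_0}{|x-y|^{d-2}}\Big).
\]
The truncated integrals with kernels $(x_j-y_j)|x-y|^{-d}$ are uniformly bounded on $L^2$ of a compact Lipschitz boundary \cite{CMM,Ve}. By monotone convergence, the nonnegative kernel on the right defines a bounded operator.

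It remains to treat the kernel $\phi_\eps(X',p\cdot X')$. Regard the first argument $x_0$ of $\Phi$ and the slope $p$ as free parameters in a cube $Q\subset\R^{2d-1}$. For fixed parameters this kernel defines a Fourier multiplier $T_{x_0,p}$ on $\R^{d-1}$ with symbol
\[
\frac1{2\pi}\int_\R\Phi(x_0,\nu_p,\tau,\xi_s)\hat\rho(\eps\xi_s)\dd s,\qquad\xi_s=(\eta-sp,s).
\]
The line of integration is parallel to $N$, so $\zeta^\perp$ is constant on it, and $|s|\le|\xi_s|$. By Lemma \ref{lem:div}(a), the integrand and its derivatives in $(x_0,p)$ up to order $d$ are bounded by $C|\zeta^\perp||\zeta|^{-2}$. The integral of this bound over the line is at most $C\pi$. Since $H^d(Q)\subset L^\infty(Q)$, Plancherel's theorem gives
\[
\int\sup_{(x_0,p)\in Q}|T_{x_0,p}v(x')|^2\dd x'\le C\sum_{|\beta|\le d}\int_Q\|\partial^\beta_{x_0,p}T_{x_0,p}v\|_{L^2}^2\dd x_0\dd p\le C\|v\|_{L^2}^2 .
\]
Taking $v=g\sqrt{1+|\nabla\Gamma|^2}$ proves the claim.

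\emph{The exterior term.} By Lemma \ref{lem:div}(b), a shift of the contour in $\xi\cdot\nu$ shows that $\psi_\eps(X)=0$ for $X\cdot\nu\ge\eps$. Hence
\[
|\psi_\eps(X)|\le C(\eps-X\cdot\nu)_+(|X|+\eps)^{-d-1}.
\]
Indeed, this follows from \eqref{eq:ker} with $j=0$ if $\eps-X\cdot\nu\ge(|X|+\eps)/2$, and otherwise from the mean value theorem along $\nu$. By \eqref{eq:ball},
\begin{equation}\label{eq:psi}
|\psi_\eps(x-y)|\le C|x-y|^{1-d}+C\eps(|x-y|+\eps)^{-d-1},\qquad y\in\Omega .
\end{equation}
So the region $|x-y|>R\eps$ contributes at most $C\mathcal Iu(x)+CR^{-1}\sup|u|$ to $(\psi_\eps*\uu)(x)$.

By homogeneity, $\eps^d\psi_\eps(\eps X)$ converges uniformly to the inverse Fourier transform $\psi^0$ of $\Psi(x,\nu,0,\xi)\hat\rho(\xi)$. The contribution of $|x-y|\le R\eps$ therefore tends to
\[
\int_{X\cdot\nu>0,\ |X|\le R}\psi^0(X)\dd X\;u(x).
\]
The function $\psi^0$ satisfies the above bounds with $\eps=1$, so it is integrable on this half-space and on each hyperplane $X\cdot\nu=t$. Since $a$ is even and $\Phi$ vanishes on $\R N$, we have $\Psi=a(x,0,\nu)$ on $\R N\setminus0$. By Fourier inversion on the hyperplanes, $\psi^0$ and $a(x,0,\nu)\rho$ have the same integral over each of them. Hence the integral of $\psi^0$ over the half-space is $\frac12a(x,0,\nu)$. Letting $R\to\infty$ we find
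\[
\limsup_{\eps\to0}\big|(\psi_\eps*\uu)(x)-\tfrac12a(x,0,\nu)u(x)\big|\le C\mathcal Iu(x).
\]
By \eqref{eq:psi}, $|(\psi_\eps*\uu)(x)|\le C\sup|u|$. Fatou's lemma then gives the corresponding bound in $L^2(\partial\Omega)$.
\end{proof}

\subsection{Estimating the Volume Integral}\label{sec:vol}
\begin{proof}[Proof of Proposition \ref{prop:stat}]
We use the pseudodifferential calculus with parameter $\tau$, in which orders are measured by $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, see \cite{Sh}. Let $\Lambda$ be the Fourier multiplier $\langle\zeta\rangle$. By (L1), $[\cP,M]$ has order zero, with principal symbol $\cL a+[\frac12\sum_k\partial_kA_k,a]$. The last commutator is skew-Hermitian.

Since $M_\eps$ is smoothing,
\begin{equation}\label{eq:comm}
\langle[\cP,M_\eps]\uu,\uu\rangle=-\langle M_\eps\uu,\cP\uu\rangle-\langle\cP\uu,M_\eps^*\uu\rangle .
\end{equation}
We have $[\cP,M_\eps]=[\cP,M]J_\eps+M[\cP,J_\eps]$. By Friedrichs' lemma, the left side of \eqref{eq:comm} tends to $\langle[\cP,M]\uu,\uu\rangle$. The symbols of the $M_\eps$ are Hermitian and form a bounded set in $S^0_{1,0}$. Thus $M_\eps^*-M_\eps$ is uniformly bounded from $L^2$ to $H^1$. By \eqref{eq:jump}, the modulus of the right side is at most
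\[
C\big(\|f\|+b(u)\big)\|u\|+2\Big|\int_{\partial\Omega}g^*M_\eps\uu\dd\sigma\Big| .
\]
The matrix $a(x,0,\nu)$ commutes with $A(x,\nu)$, hence with $A_\pm^{1/2}$. It follows that $|\int g^*a(x,0,\nu)u\dd\sigma|\le Cb(u)^2$. Lemma \ref{lem:trace} now gives
\begin{equation}\label{eq:upper}
|\langle[\cP,M]\uu,\uu\rangle|\le C\big(\|f\|+b(u)\big)\big(\|u\|+\|f\|+b(u)\big).
\end{equation}

By (L2) and compactness there are $c,C_1>0$ such that, for $x$ near $\overline\Omega$,
\begin{equation}\label{eq:pos}
\re\cL a+C_1\big(|\zeta|^{-2}P^2+S^2\big)\ge2cI,
\end{equation}
where $\re$ denotes the Hermitian part. The left side is the principal symbol of $\re[\cP,M]+C_1(\cP^*\Lambda^{-2}\cP+S^2)$. G\aa rding's inequality gives
\[
c\|u\|^2\le\re\langle[\cP,M]\uu,\uu\rangle+C_1\|\Lambda^{-1}\cP\uu\|^2+C_1\|Su\|^2+C\|\Lambda^{-1}\uu\|^2 .
\]
By \eqref{eq:jump} and the trace theorem, $\|\Lambda^{-1}\cP\uu\|\le\|\cP\uu\|_{H^{-1}}\le C(\|f\|+b(u))$. With \eqref{eq:upper} we obtain
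\begin{equation}\label{eq:high}
\|u\|^2\le C\big(\|f\|^2+\|Su\|^2+b(u)^2+\|\Lambda^{-1}\uu\|^2\big).
\end{equation}

Suppose that \eqref{eq:stat} fails. Then there are $\tau_j$ and $u_j$ with $\|u_j\|=1$ for which the three terms on its right side tend to zero. By \eqref{eq:high}, $\|\Lambda^{-1}\uu_j\|$ stays away from zero, so $\tau_j$ is bounded. Along a subsequence $\tau_j\to\tau$, and $\uu_j\to u_\infty$ weakly in $L^2$ and strongly in $H^{-1}$. Hence $u_\infty\ne0$. It is supported in $\overline\Omega$, and $Su_\infty=0$. By \eqref{eq:jump}, $(i\tau+H)u_\infty=0$ in $\R^d$. This contradicts (U).

If $a$ is scalar, (L1) holds for all coefficients. Lemma \ref{lem:div} and, with a smaller $c$, inequality \eqref{eq:pos} persist under small perturbations of $(A_k)$. The other constants depend on finitely many derivatives of the coefficients. So \eqref{eq:high} is uniform, and the compactness argument applies to a sequence of coefficients converging to $(A_k)$. This proves the last assertion.
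\end{proof}

\subsection{Exponential Decay}
\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\gamma\in(0,1]$, to be chosen below. We prove \eqref{eq:iss} for the equation $\partial_tw+Hw+Sw+Zw=f$, where $Z$ is any matrix function with $\sup|Z|\le\gamma$. By the last assertion of Proposition \ref{prop:stat} this also gives robustness, since the changes of $S$ and $W$ can be put into $Z$.

Let $V=e^{\gamma s}w(s)$. Then $F=(\partial_s+H+S)V$ satisfies $\|F\|\le e^{\gamma s}\|f\|+2\gamma\|V\|$. Fix $t$ and put
\begin{gather*}
I=\int_0^t\|V\|^2\dd s,\qquad R=\int_0^te^{2\gamma s}(\|f\|^2+h^2)\dd s,\\
Y=\sup_{[0,t]}\|V\|^2+\int_0^t\big(b(V)^2+\|SV\|^2\big)\dd s .
\end{gather*}
The energy identity reads
\[
\frac{\mathrm d}{\mathrm ds}\|V\|^2+\|V_+\|_\partial^2-\|V_-\|_\partial^2+2\langle SV,V\rangle=2\langle F,V\rangle .
\]
By \eqref{eq:fb}, $\|V_+\|_\partial^2-\|V_-\|_\partial^2\ge c\,b(V)^2-Ce^{2\gamma s}h^2$. By \eqref{eq:S}, $\|SV\|^2\le C\langle SV,V\rangle$. Hence, with constants independent of $\gamma$ and $t$,
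\begin{equation}\label{eq:Y}
Y\le C\big(\|w(0)\|^2+\gamma I+\gamma^{-1}R\big).
\end{equation}
Let $\chi(s)=\min\{1,s,t-s\}$ on $[0,t]$ and $\chi=0$ elsewhere. Apply \eqref{eq:stat} to the Fourier transform in time of $\chi V$ and integrate in $\tau$. We have $(\partial_s+H)(\chi V)=\chi'V+\chi(F-SV)$, and $\chi=1$ on $[0,t]$ outside a set of measure at most $2$. Therefore
\[
I\le C(Y+R+\gamma^2I).
\]
For small $\gamma$, this and \eqref{eq:Y} give $Y\le C(\|w(0)\|^2+\gamma^{-1}R)$, which implies \eqref{eq:iss}.

(ii) We argue by duality, as in \cite{Fr}. For $v\in C_c^1([0,\infty)\times\overline\Omega)^n$ put $F_v=-\partial_tv-Hv+Sv$ and $h_v=v_+-\mathcal K^*v_-$. A weak solution is a pair $(w,w_+)$, square integrable on bounded time intervals, such that for all these $v$
\begin{equation}\label{eq:weak}
\int_0^\infty\big(\langle w,F_v\rangle+\langle w_+,h_v\rangle_\partial\big)\dd t=\langle w_0,v(0)\rangle .
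\end{equation}
Estimate \eqref{eq:stat} also holds for $-H$, for which incoming and outgoing traces are exchanged. Moreover $\|v_+\|_\partial\le\|\mathcal K\|\|v_-\|_\partial+\|h_v\|_\partial$. The proof of (i), run backward in time, gives
\[
\|v(0)\|^2\le C\int_0^\infty e^{-2\gamma t}\big(\|F_v\|^2+\|h_v\|_\partial^2\big)\dd t .
\]
So $(F_v,h_v)\mapsto\langle w_0,v(0)\rangle$ is a well-defined functional of norm at most $C\|w_0\|$ on a subspace of the weighted $L^2$ space. The Hahn--Banach and Riesz theorems give $(w,w_+)$.
\end{proof}

\section{Proof of Theorem \ref{thm:const}}\label{sec:prf2}
\subsection{Sufficiency}
For $\zeta\ne0$ let $\mathcal M(\zeta)$ be the set of $m$ with $A(m)>0$ on $\ker P(\zeta)\cap\ker S$. It is convex and depends only on the line $\R\zeta$. It is nonempty for $\tau=0$ by (K). For $\tau\ne0$ it contains $-\tau\xi$, because $e^*A(-\tau\xi)e=\tau^2|e|^2$ on $\ker P(\zeta)$. By compactness of the unit sphere of $\C^n$, each $m\in\mathcal M(\zeta)$ also belongs to $\mathcal M(\zeta')$ for $\zeta'$ near $\zeta$.

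The union of the rulings is compact in projective space. A partition of unity there gives a smooth selection $m(\zeta)\in\mathcal M(\zeta)$ that equals $m_0$ near this union. Let $a=(x\cdot m(\zeta))I$, cut off in $x$ outside a neighborhood of $\overline\Omega$. Then $\cL a=A(m(\zeta))$ on $\overline\Omega$, so $a$ is a scalar Lyapunov symbol.

Suppose that $u\neq0$ violates (U). Its Fourier transform is entire, so it is nonzero on a dense subset of $\R^d$. It satisfies
\[
(\tau I+A(\xi)-iW)\hat u=0,\qquad S\hat u=0 .
\]
The matrix in parentheses is Hermitian. Differentiating in $\xi_k$ and multiplying by $\hat u^*$ gives $\hat u^*A_k\hat u=0$. Choose $|\xi_j|\to\infty$ with $\hat u(\xi_j)\ne0$ such that $\xi_j/|\xi_j|\to\xi$ and $\hat u(\xi_j)/|\hat u(\xi_j)|\to e$. Then $e\in\ker A(\xi)\cap\ker S$ and $e^*A_ke=0$ for all $k$. This contradicts (K). \qed

\subsection{Necessity}
Let (K) fail at the unit vector $\xi$. Put $\mathcal V=\ker A(\xi)\cap\ker S\subset\R^n$, and for $e,e'\in\mathcal V$ let
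\[
v(e,e')=(e^TA_ke')_{k=1}^d,\qquad v(e)=v(e,e).
\]
These vectors are orthogonal to $\xi$. By the separation theorem, $0$ lies in the convex hull of $\{v(e):e\in\mathcal V,\ |e|=1\}$.

\emph{Step 1: a trapped orbit.} We find an arbitrarily small $\delta\perp\xi$ and a smooth unit field $e(x)\in\mathcal V$, defined up to sign on an open subset of $\Omega$, such that $v(e(x))-\delta$ has a stationary or periodic orbit. If $v(e)=0$ for some unit vector $e$, take this constant field and $\delta=0$. Assume from now on that there is no such vector.

By Carath\'eodory's theorem there are $q\ge1$ and $e_0,\dots,e_q\in\mathcal V\setminus0$ with $\sum_iv(e_i)=0$ such that any $q$ of the $v(e_i)$ are linearly independent. If $q\ge2$, the $v(e_i)$ are the edges of a simple closed polygon. If $q=1$, then $e_0,e_1$ are independent and
\[
v(e_0+te_1)=(1-t^2)v(e_0)+2t\,v(e_0,e_1).
\]
This vanishes for no real $t$, so $v(e_0,e_1)$ is not a multiple of $v(e_0)$. Hence the values of $v$ at $e_0$, $e_0+e_1$, $e_1$, $e_0-e_1$ are the edges of a nondegenerate parallelogram. After relabeling, we have in both cases a simple closed polygon with edges $v(e_i)$ in which consecutive edges are independent.

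At each vertex choose a linear form $\ell_i$ that is positive on $v(e_i)$ and $v(e_{i+1})$. Choose the sign so that $\ell_i(v(e_i,\pm e_{i+1}))\ge0$. Then $\ell_i(v(e))>0$ on the segment from $e_i$ to $\pm e_{i+1}$. Let $e(t)$ be a smooth path of unit vectors, periodic up to sign, that rests at $\pm e_i/|e_i|$ for the time $|e_i|^2$ and traverses the normalized segments in time $\eta$. The mean $\delta$ of $v(e(t))$ is $O(\eta)$ and orthogonal to $\xi$.

The curve $x(t)=\int_0^t(v(e(s))-\delta)\dd s$ is closed and tends uniformly to the polygon as $\eta\to0$. For small $\eta$ we have $\ell_i(\dot x)>0$ along the edges $i$, $i+1$ and the transition between them. Since the polygon is simple, the curve is then embedded. We dilate and translate it into $\Omega$, rescaling time accordingly, and extend $\pm e$ to a tubular neighborhood.

\emph{Step 2: the perturbation.} Let $\Pi$ be the orthogonal projector onto $\ker A(\xi)$. Let $\chi$ be a cutoff supported where $e$ is defined and equal to one near the orbit. Put
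\[
\tilde A_k(x)=A_k-\delta_kI+\eps\,\xi_k\,\chi(x)\big(\Pi-e(x)e(x)^T\big),
\]
and adjust $B$ so that $S$ and $W$ are unchanged. Choosing first $\delta$ and then $\eps>0$ small, we make this perturbation arbitrarily small in $C_b^\infty$. Near the orbit,
\[
\ker\tilde A(x,\xi)=\R e(x),\qquad(e^T\tilde A_ke)_k=v(e(x))-\delta=:\tilde v(x).
\]

\emph{Step 3: trapped waves.} We use the variables of Section \ref{sec:prf}. Fix $T$. Let $\varphi$ solve
\[
\partial_t\varphi+\tilde v\cdot\nabla\varphi+\tfrac12(\operatorname{div}\tilde v)\varphi=0,\qquad\|\varphi(0)\|^2=2,
\]
with smooth data supported in a ball about a point of the orbit. If the ball is small, the support stays in the interior of $\{\chi=1\}$ for $t\le T$, and the sign of $e$ can be chosen continuously on the resulting tube in space-time. The norm $\|\varphi(t)\|$ is constant.

Since $e^TWe=0$, the transport equation says that $(\partial_t+\tilde H)(\varphi e)$ is orthogonal to $e$. So it equals $-\tilde A(x,\xi)r$ for a smooth $r(t,x)$ supported in the support of $\varphi$. The functions
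\[
z_j=\cos(j\xi\cdot x)\,\varphi e+j^{-1}\sin(j\xi\cdot x)\,r
\]
vanish near $\partial\Omega$ and satisfy, uniformly on $[0,T]$,
\[
\|z_j\|\to1,\qquad\|(\partial_t+\tilde H)z_j\|+\|Sz_j\|=O(1/j).
\]
Inserting them into \eqref{eq:iss} gives $1\le Ce^{-2\gamma T}$, which is false for large $T$.

Finally, let $w_j$ be solutions with $w_j(0)=z_j(0)$ and $\int_0^\infty\|w_j\|^2\dd t\le C$. Then
\[
\frac{\mathrm d}{\mathrm dt}\langle w_j,z_j\rangle=\langle w_j,(\partial_t+\tilde H-S)z_j\rangle,
\]
so $\langle w_j,z_j\rangle\to1$ uniformly on $[0,T]$. Hence $T\le C$, which is again false for large $T$. \qed

\section{Application to Hyperbolic Systems}\label{sec:app}
The domain satisfies \eqref{eq:ball} throughout this section.

\subsection{Generic Systems}
\begin{cor}
Let $\mu=0$. Suppose that $\Omega$ is a convex polytope or that $n\ge2d-2$. There is an open dense set of $d$-tuples of constant symmetric matrices $(A_k)$ for which the system is robustly stable for every constant $B$ with $B+B^T\ge0$.
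\end{cor}

\begin{proof}
We show that (K) with $S=0$ and the absence of rulings are open and dense conditions. Both are open by compactness of the spheres involved.

The map $((A_k),\xi)\mapsto A(\xi)$, $|\xi|=1$, is a submersion. By the parametric transversality theorem, for almost every tuple the map $\xi\mapsto A(\xi)$ is transversal to each manifold of symmetric matrices of fixed rank. The tangent space of this manifold at $A(\xi)$ is $\{Y:\Pi Y\Pi=0\}$, where $\Pi$ projects orthogonally onto $\ker A(\xi)$. So $\Pi A(m)\Pi=\Pi$ for some $m$, and (K) holds.

For a polytope, rulings are excluded by the finitely many conditions $\det A(\nu)\ne0$. In general a ruling is spanned by orthonormal vectors $(0,\nu)$ and $(\tau,\eta)$, and $\eta\ne0$ because $\det P(1,0)=1$. These pairs of vectors form a manifold of dimension $2d-2$. For each of them, the affine map $(A_k)\mapsto(\tau I+A(\eta),A(\nu))$ is onto the pairs of symmetric matrices. The symmetric pairs $(X,Y)$ with $\det(sX+tY)\equiv0$ form an algebraic set of codimension $n+1$ \cite{Wa}. The tuples with a ruling thus lie in a semialgebraic set of codimension at least $n+1-(2d-2)>0$.
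\end{proof}

\subsection{Non-Trapping Media}
Suppose that the distinct eigenvalues $\lambda_j(x,\xi)$ of $A(x,\xi)$ have constant multiplicities for $x\in\R^d$, $\xi\ne0$. The rays are the solutions of $\dot x=\partial_\xi\lambda_j$, $\dot\xi=-\partial_x\lambda_j$.

\begin{cor}
Assume constant multiplicities, \eqref{eq:S} and \textup{(U)}. Suppose that each ruling lies in a sheet $\{\tau+\lambda_j=0\}$ for which $\lambda_j$ is linear in $\xi$ for all $x$. If every ray starting in $\overline\Omega$ leaves $\overline\Omega$, the system is robustly stable.
\end{cor}

\begin{proof}
Let $V\ge0$ be smooth with zero set $\overline\Omega$. By compactness there is $T$ such that $\int_0^TV(x(s))\dd s>0$ for all rays starting in $\overline\Omega$. Using the ray of $\lambda_j$ that starts at $(x,\xi)$, put
\[
a_j(x,\xi)=-\int_0^T\exp\Big(-\int_0^tV(x(s))\dd s\Big)\dd t .
\]
For $x\in\overline\Omega$ the derivative of $a_j$ along the ray is $1-\exp(-\int_0^TV)>0$. Let $a=\sum_j\chi\big((\tau+\lambda_j)/|\xi|\big)a_jI$, cut off in $x$ away from $\overline\Omega$. Here $\chi$ is even, has small support and equals one near $0$. The symbol is even, since $\zeta\mapsto-\zeta$ permutes the sheets and preserves the curves $x(t)$.

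For a unit vector $e\in\ker P$ on the sheet $j$ we have $e^*A_ke=\partial_{\xi_k}\lambda_j$ and $e^*(\partial_{x_k}P)e=\partial_{x_k}\lambda_j$. So $e^*(\cL a)e$ is the derivative just computed, and (L2) holds. If $\lambda_j$ is linear in $\xi$, then $a_j$ depends only on $x$, which gives (L3).
\end{proof}

\subsection{Barotropic Euler Equations}
Linearize at a uniform flow with velocity $\bar v\in\R^d$ and sound speed $\bar a>0$. In the symmetric variables $(r,u)\in\R\times\R^d$ of \cite{HT}, the scaled density and the velocity perturbation,
\[
A(\xi)=(\bar v\cdot\xi)I+\bar a\begin{pmatrix}0&\xi^T\\ \xi&0\end{pmatrix}.
\]
The eigenvalues are $\bar v\cdot\xi$ and $\bar v\cdot\xi\pm\bar a|\xi|$. For $B=0$ the strict LMI is therefore feasible only if $|\bar v|>\bar a$.

\begin{cor}
Let $\mu=0$. If $0<|\bar v|\ne\bar a$, the system is robustly stable for every constant $B$ with $B+B^T\ge0$. If $|\bar v|\in\{0,\bar a\}$ and $B=0$, no boundary control stabilizes it, in the sense of Theorem \ref{thm:const}\textup{(ii)}.
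\end{cor}

\begin{proof}
With $\ell=\tau+\bar v\cdot\xi$ we have $\det P=\ell^{d-1}(\ell^2-\bar a^2|\xi|^2)$. A Lorentzian form vanishes on no two-dimensional subspace, so all rulings lie in $\{\ell=0\}$. There $\ker P=\{(0,u):u\cdot\xi=0\}$ and $e^*A(m)e=(m\cdot\bar v)|e|^2$. So (R) holds with $m_0=\bar v$ if $\bar v\ne0$. On the acoustic sheets the kernel is a line, and $e^*A(m)e=m\cdot(\bar v\pm\bar a\xi/|\xi|)|e|^2$. Hence (K) holds if $0<|\bar v|\ne\bar a$.

If $|\bar v|=\bar a$, then $\ker A(\bar v)$ is spanned by a unit vector $e$ with $v(e)=0$. The perturbation in the proof of Theorem \ref{thm:const}(ii) is then zero. If $\bar v=0$, take $w_0=(0,u_0)\neq0$ with $u_0\in C_c^\infty(\Omega)^d$ divergence free. Then $\langle w(t),w_0\rangle$ is constant for every solution.
\end{proof}

Thus subsonic flow needs no friction, and a Coriolis term is allowed. For subsonic flow the simplest feedback, $w_-=0$, prescribes $r=u\cdot\nu$ on $\partial\Omega$ and zero tangential part of $u$ where $\bar v\cdot\nu<0$. By robustness, the linearization at any smooth steady flow that is close enough in $C^\infty(\overline\Omega)$ to such a uniform flow satisfies \eqref{eq:iss} as well, for a given $\kappa<1$.

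\subsection{Dependence on the Domain}
The next example shows that (L3) cannot be omitted from Theorem \ref{thm:main}. It also shows that for $d=3$ no condition on the coefficients alone characterizes stability.

Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the Pauli matrices, regarded as real symmetric $4\times4$ matrices, so that $\Sigma(\xi)^2=(\xi\cdot\xi)I$. Fix a unit vector $c\in\R^4$. Let $n=10$, $B=0$, $\mu=0$ and
\[
A(\xi)=\begin{pmatrix}0&G(\xi)^T\\G(\xi)&0\end{pmatrix},\qquad G(\xi)=\begin{pmatrix}\Sigma(\xi)&0\\ \xi_1c^T&\xi_3\end{pmatrix}.
\]

\begin{prop}
This system is stable on every convex polytope with no face parallel to the $x_3$-axis. On the cube $(0,1)^3$, estimate \eqref{eq:iss} fails for every $\kappa$, although \textup{(U)} holds and there is a symbol with \textup{(L1)} and \textup{(L2)}.
\end{prop}

\begin{proof}
The matrix $A(\xi)$ is invertible for $\xi_3\ne0$. So $\det P(\tau,\cdot)\not\equiv0$ for every $\tau$, and (U) follows by Fourier transformation. By the triangular form of $G$, the matrix $m(\xi)=\xi_3A(\xi)^{-1}$ extends smoothly to $\xi\ne0$. It is symmetric and even, and it commutes with $A(\xi)$. Differentiating $A(\xi)m(\xi)=\xi_3I$ in $\xi_3$ gives $e^*A_3m(\xi)e=|e|^2$ for $e\in\ker A(\xi)$.

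Let $\chi(\zeta)$ be smooth, even and homogeneous of degree zero, equal to one near $\{\det P=0\}$ and to zero near $\{\xi=0\}$. For $x$ near $\overline\Omega$ put
\[
a=\chi(\zeta)\,x_3\,m(\xi)-L\,\tau\,(x\cdot\xi)|\zeta|^{-2}I .
\]
For $|\zeta|=1$ and $e\in\ker P$ we have $e^*(\cL a)e=e^*A_3me+L\tau^2|e|^2$. By compactness, (L2) holds for large $L$. If $\nu_3\neq0$ on all faces there are no rulings, and Theorem \ref{thm:main} applies.

On the cube, let $k>2\pi$ and $\theta=(-k,\,i\sqrt{k^2-4\pi^2},\,2\pi i)$, so that $\theta\cdot\theta=0$. The vector $v_0=k^{-1}\Sigma(\theta)\Sigma_1c$ is bounded in $k$ and satisfies $\Sigma(\theta)v_0=0$. Moreover $c^Tv_0=-1$, since $\Sigma_2\Sigma_1$ and $\Sigma_3\Sigma_1$ are skew. Put
\[
v=v_0e^{\theta\cdot x},\qquad\varphi=-k\,e^{\theta_1x_1+\theta_2x_2}\,\frac{e^{2\pi ix_3}-1}{2\pi i},\qquad u=(v,\varphi,0)\in\C^4\times\C\times\C^5 .
\]
Then $Hu=0$ and $\|u\|^2\ge\|\varphi\|^2\ge k/C$. The function $\varphi$ vanishes on the faces $x_3=0$ and $x_3=1$. On the other faces $(0,\varphi,0)\in\ker A(\nu)$. Hence $b(u)\le C\|v\|_\partial\le C$. Apply \eqref{eq:iss} to the steady solutions $\re u$ and $\operatorname{Im}u$, with $h=b(u)$, and let $t\to\infty$. This gives $\|u\|\le Cb(u)$, which is false for large $k$.
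\end{proof}

In particular, an arbitrarily small rotation of the cube restores stability.

\section{Summary}
The strict LMI of \cite{HT} has been replaced by its non-strict version, together with a Lyapunov symbol and the property (U). For smooth coefficients and domains with \eqref{eq:ball}, every strictly dissipative feedback then gives exponential decay. For constant coefficients satisfying (R), the kernel condition (K) is equivalent to robust stability. We have not treated reentrant corners or uniqueness of weak solutions. We also do not know whether (K) alone implies robust stability when (R) fails.

\appendix
\section{Division by the Symbol}\label{app}
We use the Malgrange division theorem \cite[Section 7.5]{Ho}. Let $q(t,y)$ and $F(t,y)$ be smooth complex functions near $(t_0,y_0)$, and let $q(\cdot,y_0)$ vanish to order exactly $k$ at $t_0$. Then near this point $F=Qq+\sum_{j<k}r_j(y)(t-t_0)^j$ with smooth $Q$ and $r_j$.

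\begin{proof}[Proof of Lemma \ref{lem:div}]
As parameters we take $y=(x,\mathbf A,\nu,\omega)$. Here $\omega$ is a unit vector orthogonal to $N=(0,\nu)$, and $\mathbf A$ is a $d$-tuple of symmetric matrices from which $P$ is formed. For $\theta\in\R$ put
\[
\zeta(\theta)=\omega\cos\theta+N\sin\theta,\qquad z=e^{2i\theta},\qquad Z(z)=e^{i\theta}\zeta(\theta)=\frac{z+1}2\,\omega+\frac{z-1}{2i}\,N .
\]
Since $a$ is even, $F(z,y)=a(x,\zeta(\theta))$ is a smooth function on the circle $|z|=1$. Let $r=d+3$ and consider the polynomial
\[
q(z,y)=(1+z)^r\det P(Z(z)).
\]
Let $\mathcal Y$ be the compact set of parameters with $(x,\nu)\in\cN$ and $\mathbf A=(A_k(x))_k$. We claim that near each $y_0\in\mathcal Y$
\begin{equation}\label{eq:div}
F=Qq+R\qquad\text{on }|z|=1,
\end{equation}
where $Q$ is smooth and $R$ is a polynomial in $z$ with smooth coefficients.

If the plane spanned by $\omega_0$ and $N_0$ is a ruling, then by (L3) $F$ is independent of $z$ for $y$ near $y_0$. We take $Q=0$ and $R=F$.

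Otherwise $q(\cdot,y_0)\not\equiv0$. Let $z_l$ be its zeros on the circle, with multiplicities $k_l$, and let $k=\sum_lk_l$. We treat each entry of $F$ separately. Near each $z_l$, divide $F$ and $1,z,\dots,z^{k-1}$ by $q$ in the variable $\theta$. For each of these functions the coefficients of the remainders form a vector in $\C^k$ that depends smoothly on $y$. At $y_0$ the remainders are Taylor polynomials. By Hermite interpolation, the vectors belonging to $1,\dots,z^{k-1}$ form a basis at $y_0$, hence near $y_0$. So there is a polynomial $R$ with smooth coefficients such that $F-R$ is a smooth multiple of $q$ near every $z_l$. Elsewhere on the circle $q\ne0$. This proves \eqref{eq:div}.

By a partition of unity in $y$, we obtain \eqref{eq:div} on a neighborhood of $\mathcal Y$, with $Q$ smooth and compactly supported in $y$. For $\zeta^\perp\ne0$ write $\zeta=|\zeta|\zeta(\theta)$, with $\omega=\zeta^\perp/|\zeta^\perp|$ and $|\theta|<\pi/2$. Set $\mathbf A=(A_k(x))_k$ and
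\[
\Phi(x,\nu,\zeta)=|\zeta|^{-1}e^{i\theta}(1+z)^r\,Q(z,y)\operatorname{adj}P(Z(z)).
\]
Then $\Phi P=Qq$. For $(x,\nu)\in\cN$ it follows that $\Psi=R(z,y)$. On the line $\zeta^\perp+sN$ the parameter $y$ is constant, and
\[
z=\frac{|\zeta^\perp|+is}{|\zeta^\perp|-is}.
\]
Since $|z|\le1$ for $\operatorname{Im}s\ge0$, this proves (b).

We have $1+z=2e^{i\theta}\cos\theta$ and $\cos\theta=|\zeta^\perp|/|\zeta|$. So $\Phi$ is the product of $|\zeta|^{-1}\cos^r\theta$ and a smooth function of $(y,\theta)$ with bounded derivatives. Each derivative in $\zeta$ costs at most a factor $C/|\zeta^\perp|$, and each derivative in $(x,\nu)$ at most $C|\zeta|/|\zeta^\perp|$. Therefore
\[
|\partial_{x,\nu}^\beta\partial_\zeta^\alpha\Phi|\le C|\zeta|^{-1-|\alpha|}(\cos\theta)^{r-|\alpha|-|\beta|}.
\]
As $r=d+3$, the extension of $\Phi$ by zero to $\zeta^\perp=0$ is of class $C^{d+2}$ and satisfies (a). Since \eqref{eq:div} holds on a neighborhood of $\mathcal Y$, the same $Q$ serves for all nearby coefficients.
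\end{proof}

\end{document}
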